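# Entropy as a Source of Overestimation in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

Thrun and Schwartz traced the overestimation of values in Q-Learning to differences between the approximation errors of competing actions. We ask whether the effect disappears when all actions receive the same error, the error varies smoothly with the state, and actions barely move the state. In chaotic domains it does not. As the actions become weak and the correlation length of the errors becomes short, the long-run value computed by Q-Learning tends to the maximum of average reward plus an explicit function of Kolmogorov–Sinai entropy. For goal tasks this gives a sharp threshold on the discount factor, determined by the topological entropy of the domain. For linear domains with spectral radius at least one, we also find the exact order of the overestimation as a function of the strength of the actions.

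## 1 Introduction

When Q-Learning stores its values in a function approximator, each stored value carries an error. Thrun and Schwartz [15] observed that maximization turns errors of mean zero into a positive bias. For $n$ equally good actions with independent errors uniform on $[-\varepsilon,\varepsilon]$, the bias is $c=\varepsilon\frac{n-1}{n+1}$. They concluded that learning should fail when the discount factor exceeds $1/(1+c)$, and named fine-grained navigation as a case where the full bias is to be expected. They left dependent errors open.

Fine-grained domains, however, are where the errors of a generalizing approximator should be most dependent, since all actions lead to almost the same place. This suggests a question. *If generalization gives all actions essentially the same error, how much overestimation is left?*

Later analyses of the single update [9, 16] led to algorithms that reduce its bias. For repeated updates there are worst-case bounds of order $\varepsilon/(1-\gamma)$ [1], and recent work describes the bias of tabular Q-Learning under sampling noise [10, 20]. Chaos is known to make value functions rough [19], which has been studied as an obstacle to Q-Learning [12]. The effect described here has a different cause, since it occurs even when the true value function is constant.

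The closest mathematical result we know is due to McGoff and Nobel [11, Theorem 4.7]. They show that the observed orbits of a dynamical model can correlate with Gaussian noise at a positive rate if and only if the model has positive entropy. They also explain that no quantitative relation can hold in their setting, because the rate depends on coordinates and entropy does not. For general random rewards, the best orbit average is known to be a maximum over invariant measures of a skew product [4], but this does not evaluate it. Exact rates are known for special structures, notably branching random walks [2] and trellis codes [17].

We prove an exact formula for every continuous map of a compact metric space and every continuous reward. It holds in the limit of short correlation length, where the dependence on coordinates disappears. Section 2 states the formula and applies it to Q-Learning. Section 3 derives the threshold for failure, and Section 4 treats linear and noisy domains. All proofs are in the Appendix.

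## 2 Overestimation without Biased Updates

Let $(S,d)$ be a compact metric space of states, $r:S\to\mathbb R$ a continuous reward, and $f:S\to S$ a continuous map, called the *drift*. There are finitely many actions. Action $a$ leads from $s$ to $F(s,a)$, where $F(\cdot,a)$ is continuous and
$$d\big(F(s,a),f(s)\big)\le\delta .$$
We call $\delta$ the *strength* of the actions.

An *error field of range $\ell$* is a random function $Y:S\to[-1,1]$ with three properties:

- each $Y(s)$ is uniform on $[-1,1]$;
- $Y$ is Lipschitz, with a nonrandom constant $K$;
- $Y(s)$ and $Y(s')$ are independent whenever $d(s,s')>\ell$.

Such fields exist for every $\ell>0$ (see the Appendix). Sweep $i$ of Q-Learning updates all values and commits an independent copy $Y^{(i)}$ of the error:
$$Q_i(s,a)=r(s)+\gamma\max_{\hat a}Q_{i-1}\big(F(s,a),\hat a\big)+\varepsilon Y^{(i)}(s).\tag{1}$$

The error does not depend on $a$, so it passes unchanged through the maximum. *The one-step overestimation defined in [15] therefore has mean exactly zero.* One sweep later, this error contributes at most $2\varepsilon K\delta$ to the difference between two actions.

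Recursion (1) is a contraction, so it forgets its initial values and reaches a stationary regime. Write $Y_t$ for the error committed $t$ sweeps ago. Unrolling (1), the stationary value $V(s)=\max_aQ(s,a)$ is
$$V(s)=\max\ \sum_{t\ge0}\gamma^t\big(r(s_t)+\varepsilon Y_t(s_t)\big),\tag{2}$$
where the maximum is over trajectories with $s_0=s$. The true value $V^*$ is the case $\varepsilon=0$.

Equation (2) shows that Q-Learning maximizes over whole trajectories. If the drift amplifies small differences, weak actions can select among exponentially many trajectories with largely independent errors. The same amplification has been used to transmit information by small controls [8].

Call the domain *steerable* if there is a time $T_0$ such that, for all $s,x\in S$, some trajectory from $s$ satisfies $d(s_t,f^tx)\le\delta$ for all $t\ge T_0$. A fixed number of actions can achieve this however weak they are.

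**Lemma 1.** *Let $S=\mathbb R^D/\mathbb Z^D$, and let $f$ be Lipschitz and preserve a probability measure of full support. Let $F(s,a)=f(s)+\delta b_a$ with $|b_a|\le1$. Suppose that every point of the unit ball is within $\alpha\le1$ of some $b_a$, and that $\alpha\,\mathrm{Lip}(f)<1$. Then the domain is steerable for every $\delta>0$.*

The function that converts entropy into overestimation is
$$v(h)=\inf_{\theta>0}\frac{h+\Lambda(\theta)}{\theta},\qquad \Lambda(\theta)=\ln\frac{\sinh\theta}{\theta},\qquad v(\infty)=1 .$$
It is the inverse of the Cramér rate function of the uniform law. It is continuous, increasing and concave, with $v(h)\le\sqrt{2h/3}$ and $v(h)\sim\sqrt{2h/3}$ as $h\to0$.

**Table 1:** Values of $v$.

| $h$ | 0 | .01 | .1 | $\ln2$ (doubling map) | .962 (cat map) | $\ln 3$ |
|---|---|---|---|---|---|---|
| $v(h)$ | 0 | .082 | .256 | .630 | .719 | .755 |

Let $h_\mu$ be the Kolmogorov–Sinai entropy of an $f$-invariant probability measure $\mu$, and define
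$$\Psi(\varepsilon)=\sup_{\mu\ \text{ergodic}}\Big\{\int r\,d\mu+\varepsilon\,v(h_\mu)\Big\}.\tag{3}$$
The supremum of $h_\mu$ over ergodic measures is the topological entropy $h_{\rm top}$ of $f$ [18]. Hence $\Psi(\varepsilon)=\varepsilon v(h_{\rm top})$ when $r=0$.

**Theorem 1.** *Fix $f$, $r$ and $\varepsilon\ge0$. For an error field, let*
$$\lambda_0=\lim_{T\to\infty}\frac1T\,E\max_{x\in S}\sum_{t<T}\big(r(f^tx)+\varepsilon Y_t(f^tx)\big).$$
*Then $\lambda_0\le\Psi(\varepsilon)$. For every $\eta>0$ there is an $\ell_0>0$ such that $\lambda_0\ge\Psi(\varepsilon)-\eta$ for all error fields of range at most $\ell_0$.*

The theorem needs no hyperbolicity or mixing, and the entropy may be infinite.

We say that a statement holds *in fine-grained domains* if it holds in the following sense. There is an $\ell_0>0$ such that, for each error field of range at most $\ell_0$, there is a $\delta_0>0$ for which the statement is true in every steerable domain with drift $f$ and strength $\delta\le\delta_0$. The error field is fixed before $\delta$, so $K\delta$ may be arbitrarily small.

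**Theorem 2.** *Fix $f$, $r$, $\varepsilon$ and $\eta>0$. In fine-grained domains, with probability tending to one as $\gamma\to1$, all states $s$ satisfy*
$$|(1-\gamma)V(s)-\Psi(\varepsilon)|\le\eta\qquad\text{and}\qquad|(1-\gamma)V^*(s)-\Psi(0)|\le\eta .$$

Approximation error thus acts as a bonus for entropy. The bonus also affects behavior. A maximizing trajectory in (2) is the path of an agent that plays the greedy policies of past sweeps, the most recent first. This is the non-stationary policy of Scherrer and Lesner [14].

**Corollary.** *Suppose the convex function $\Psi$ is differentiable at $\varepsilon>0$. Then, in the sense of Theorem 2, the true return $(1-\gamma)\sum_t\gamma^tr(s_t)$ of every maximizing trajectory is within $\eta$ of $\Psi(\varepsilon)-\varepsilon\Psi'(\varepsilon)$. If $\mu$ attains the supremum in (3), this number is $\int r\,d\mu$.*

As an example, take $f(s)=2s \bmod 1$ with three actions $b_a\in\{0,\pm\frac23\}$. Lemma 1 applies with $\alpha=\frac13$. For $r=0$ the overestimation per step approaches $.630\,\varepsilon$. This exceeds the one-step value $c=\varepsilon/2$ for three actions with independent errors.

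Ties are not needed. With $r(s)=\cos2\pi s$, the best behavior is to stay at the fixed point $0$. Let $\mu$ have independent binary digits, each equal to $1$ with a small probability $p$. Then $\int r\,d\mu\ge1-2\pi p$ and $h_\mu\ge p$. Since $v(p)$ has order $\sqrt p$, we get $\Psi(\varepsilon)>\Psi(0)$ for every $\varepsilon>0$.

## 3 The Threshold for Failure of Q-Learning

We now consider goal tasks of the kind studied in [15]. Let $r=0$, let $f$ be onto, and let $G\subseteq S$ be closed with nonempty interior. At states of $G$ there is one more action, *finish*, which enters the goal and earns reward $1$. It receives the same error as the other actions:
$$Q_i(s,\text{finish})=1+\varepsilon Y^{(i)}(s).$$
The optimal policy finishes at every state of $G$. We say that Q-Learning *fails completely* if finishing is greedy at no state, so that the learned policy never reaches the goal from anywhere.

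**Theorem 3.** *Fix $f$, $G$ and $\kappa>0$, and let $\gamma=1/(1+\kappa\varepsilon)$. In fine-grained domains the following holds as $\varepsilon\to0$.*

*(a) If $\kappa<v(h_{\rm top})$, Q-Learning fails completely with probability $1-e^{-\Omega(1/\varepsilon)}$.*

*(b) If $\kappa>v(h_{\rm top})$, the probability of complete failure stays bounded away from one, and $E\sup_s|V(s)-V^*(s)|=O(\varepsilon)$.*

To first order in $\varepsilon$, the critical discount factor is therefore
$$\gamma_{\rm crit}=\frac1{1+\varepsilon\,v(h_{\rm top})}.$$
This has the form of the bound $1/(1+c)$ in [15], with the entropy of the drift taking over the role of the number of actions. That bound assumes maximal overestimation at each step and tests the monotonicity of expected values. Theorem 3 concerns the random policy itself and covers both sides of the threshold. Below the threshold, the expected value error has the same order as the error of a single sweep.

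## 4 Results for Linear and Noisy Domains

If $h_{\rm top}=0$, Theorem 2 says that the overestimation per step vanishes with $\delta$. Linear domains show how slowly this can happen.

Let $S=\mathbb R^D$, $r=0$ and $F(s,a)=As+\delta b_a$. Assume *controllability*: the vectors $A^j(b_a-b_{a'})$, $j\ge0$, span $\mathbb R^D$. Fix a starting state $s$ and an error field of any range. Let $\lambda^-$ and $\lambda^+$ be the lower and upper limits of $(1-\gamma)EV(s)/\varepsilon$ as $\gamma\to1$.

**Theorem 4.** *As $\delta\to0$, both $\lambda^-$ and $\lambda^+$ are*

*(a) $O(\delta)$, if the spectral radius of $A$ is less than one;*

*(b) $\Theta(\delta^{1/(2k)})$, if it equals one and $k$ is the largest size of a Jordan block with an eigenvalue of modulus one;*

*(c) $\Theta(1)$, if it exceeds one.*

A robot that controls its velocity has $k=1$, and overestimates by order $\varepsilon\sqrt\delta$ per step. A robot that controls its acceleration has $k=2$, and overestimates by order $\varepsilon\delta^{1/4}$. Both rates equal $\varepsilon/\sqrt L$, where $L=\delta^{-1/k}$ is the order of the number of steps needed to move a unit distance from rest.

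Determinism is inessential to the one-step analysis of [15], but it matters here. On the torus, let the next state be $f(s)+\delta b_a+\sigma w$, where $|b_a|\le1$ and $w$ is standard Gaussian. Let update (1) average the maximum over $w$. The information bound of Russo and Zou [13], applied to trajectories, gives the following.

**Theorem 5.** *For every drift, reward, error field, discount factor and state,*
$$0\le(1-\gamma)\big(EV(s)-V^*(s)\big)\le\varepsilon\,v\Big(\frac{\delta^2}{2\sigma^2}\Big)\le\frac{\varepsilon\delta}{\sqrt3\,\sigma}.$$

## 5 Discussion

Generalization across actions removes the bias of a single update. In a deterministic domain with positive entropy it can still leave a long-run bias of the same order as the worst case. This has several consequences for remedies.

- **Shared errors.** Making errors agree across actions does not by itself prevent failure, and measuring the one-step bias does not detect the problem. The effect is stable: an additional action-dependent error of size at most $\varepsilon'$ changes $(1-\gamma)V$ by at most $\varepsilon'$.

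- **Pseudo-costs.** Thrun and Schwartz proposed charging each action the estimated overestimation, provided enough is known about the domain. For $r=0$, Theorem 2 identifies the correct charge as $\varepsilon v(h_{\rm top})$. In a continuing task a constant charge changes no greedy action, so it cannot recover reward given up for entropy.

- **Stabilization and noise.** Stable linear dynamics reduce the effect to $O(\delta)$. Transition noise much stronger than the actions also suppresses it. Both change the task as well as the bias.

The analysis has limits. Sweeps are synchronous, and errors are independent between sweeps and do not depend on the values being stored. Theorems 1 to 3 are asymptotic, and we give no rate for $\ell_0$. The order of limits matters: the horizon $1/(1-\gamma)$ must be long enough for weak actions to take effect. We report no experiments, and the size of the effect in trained networks remains to be measured.

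## Appendix: Proofs

Besides the ergodic theorem and ergodic decomposition, we use four standard results.

- *Bounded differences* [3]. Suppose that changing the $t$-th of a family of independent variables changes a function of them by at most $2w_t$. Then a deviation of $z$ from the mean, in a given direction, has probability at most $\exp(-z^2/(2\sum w_t^2))$. Infinite families with $\sum w_t<\infty$ are covered by truncation.
- *Cramér's theorem* [5]. Let $I=v^{-1}$ and $0<u<1$. The probability $p_m(u)$ that $m$ independent uniform variables on $[-1,1]$ sum to at least $um$ satisfies $p_m(u)\le e^{-mI(u)}$ and $\frac1m\ln p_m(u)\to-I(u)$.
- *Shannon–McMillan–Breiman (SMB)* [6]. Let $\mu$ be ergodic and $\xi$ a finite partition. Let $\xi_T(x)$ be the cell of $\xi_T=\bigvee_{t<T}f^{-t}\xi$ containing $x$. Then $-\frac1T\ln\mu(\xi_T(x))\to h_\mu(\xi)$ almost surely. By definition, $h_\mu=\sup_\xi h_\mu(\xi)$.
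- *Dudley's inequality* [3]. If a centered process on a finite metric space has increments that are sub-Gaussian with parameter equal to the distance, its expected maximum is at most $C\int_0^\infty\sqrt{\ln\mathcal N(\rho)}\,d\rho$. Here $\mathcal N(\rho)$ is the covering number and $C$ is universal.

A *$\rho$-chain* is a sequence with $d(x_{t+1},f(x_t))\le\rho$ for all $t$. Put $g_t=r+\varepsilon Y_t$ and
$$X_T^\delta=\max\sum_{t<T}g_t(x_t),\qquad W^\delta=\max\sum_{t\ge0}\gamma^tg_t(x_t),$$
where both maxima are over $\delta$-chains with arbitrary starting point. The sequence $EX^\delta_T$ is subadditive, so
$$\lambda_\delta=\lim_T EX_T^\delta/T=\inf_TEX_T^\delta/T$$
exists. For $\delta=0$ this is the limit in Theorem 1.

**Existence of error fields.** Take an $\ell/3$-net $\{z_j\}$, finite if $S$ is compact and a lattice if $S=\mathbb R^D$. Take uniformly Lipschitz functions $\phi_j$ equal to $1$ within distance $\ell/3$ of $z_j$ and to $0$ beyond distance $2\ell/3$. With independent $U_j$ uniform on $[0,1]$, set
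$$Y(s)=4\,\mathrm{dist}\Big(\sum_jU_j\phi_j(s),\ \mathbb Z\Big)-1 .$$
This field is Lipschitz. Given $s$, choose $j$ with $d(s,z_j)\le\ell/3$. Conditionally on all variables other than $U_j$, the value $Y(s)$ is uniform, while $Y(s')$ is constant if $d(s,s')>\ell$. □

**Lemma 1.** Put $\rho=(1-\alpha\,\mathrm{Lip}(f))\delta$. If $(x_t)$ is a $\rho$-chain and $d(s_t,x_t)\le\alpha\delta$, then $d(f(s_t),x_{t+1})\le\delta$. Some action therefore gives $d(s_{t+1},x_{t+1})\le\alpha\delta$. So the agent can follow any $\rho$-chain from its starting state to within $\delta$.

Let $R_t$ be the compact set of points reached from $s$ by $\rho$-chains of $t$ steps. Then $R_{t+1}$ is the closed $\rho$-neighborhood of $f(R_t)$. Let $\mu$ be the invariant measure. Invariance gives $\mu(f(R_t))\ge\mu(R_t)$. By compactness and full support, all open balls of radius $\rho/2$ have measure at least some $\beta>0$.

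If $R_{t+1}\ne S$, connectedness gives a point at distance exactly $\rho/2$ from $f(R_t)$. The open ball of radius $\rho/2$ around it lies in $R_{t+1}\setminus f(R_t)$, so $\mu(R_{t+1})\ge\mu(R_t)+\beta$. Also $f$ is onto, because $f(S)$ is closed and has full measure. Hence $R_{T_0}=S$ for any integer $T_0>1/\beta$. The agent now follows a chain from $s$ to $f^{T_0}x$, continued by the orbit of $x$. □

The lower bounds use the next lemma. Its proof combines the truncated second moment method for branching random walks with concentration, used as in [7]. Split $T=mN$ consecutive times into $N$ blocks of length $m$. Say that two state sequences *meet* in a block if they are within distance $\ell$ at some time in that block.

**Lemma 2.** *Let $0<u<v(H)$ with $H<\infty$, and let $m$ be large enough that $p_m(u)\ge e^{-Hm}$. Let $\mathcal F$ be a finite nonempty family of state sequences. Suppose that, for every $x\in\mathcal F$ and every set $J$ of blocks, the fraction of $y\in\mathcal F$ that meet $x$ in all blocks of $J$ is at most $e^{\beta T-Hm|J|}$. Then*
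$$E\max_{x\in\mathcal F}\sum_tY_t(x_t)\ \ge\ T\Big(u-\sqrt{2\beta+2/m}\Big).$$

*Proof.* Write $p=p_m(u)$. Let $A_x$ be the event that the errors along $x$ sum to at least $um$ in every block. Then $P(A_x)=p^N$.

Different blocks are independent. In a block where $x$ and $y$ do not meet, their two block sums are independent. If $J(x,y)$ is the set of blocks where they meet, it follows that $P(A_x\cap A_y)\le p^{2N-|J(x,y)|}$. For $Z=\sum_x1_{A_x}$ we obtain
$$\frac{EZ^2}{(EZ)^2}\le\sum_Je^{\beta T-Hm|J|}\,p^{-|J|}\le2^Ne^{\beta T}.$$
By Cauchy–Schwarz, the maximum is at least $uT$ with probability at least $e^{-(\beta+1/m)T}$. By bounded differences, it exceeds its mean by $z$ with probability at most $e^{-z^2/(2T)}$. Comparing the two bounds proves the lemma. □

**Theorem 1, lower bound.** Fix an ergodic $\mu$. It suffices to show that $\lambda_0$ comes arbitrarily close to, or exceeds, $\int r\,d\mu+\varepsilon v(h_\mu)$ once the range is small. If $h_\mu=0$, this follows by averaging over $x\sim\mu$. Otherwise fix $0<u<v(h_\mu)$ and a finite partition $\xi$ such that $H=h_\mu(\xi)$ satisfies $u<v(H)$. Let $0<\eta<1$.

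*Choice of $\ell_0$.* Choose $m\ge1/\eta$ so large that $p_m(u)\ge e^{-Hm}$ and that at most $e^{m(H+\eta)}$ cells of $\xi_m$ cover measure greater than $1-\eta/4$. This is possible by Cramér's theorem and SMB.

Choose a compact subset of each of these cells so that their union $C$ still has measure greater than $1-\eta/4$. Let $\rho>0$ be less than half of every distance between two of these compact sets. By uniform continuity, there is an $\ell_0>0$ such that
$$d(x,y)\le\ell_0\quad\Longrightarrow\quad d(f^jx,f^jy)\le\rho\quad\text{for }0\le j\le m .$$
Note that $\ell_0$ does not depend on the error field. Assume $\ell\le\ell_0$.

*Choice of orbits.* Let $T=mN$, and number the blocks $0,\dots,N-1$. The *name* of block $i$ of a point $y$ is the cell $\xi_m(f^{im}y)$. Call the block *good* if $f^{im}y\in C$, and *bad* otherwise. Let $\Gamma$ be the set of $y$ that have at most $\eta N$ bad blocks and satisfy
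$$\mu(\xi_T(y))\le e^{-T(H-\eta)},\qquad\sum_{t<T}r(f^ty)\ge T\Big(\int r\,d\mu-\eta\Big).$$
Markov's inequality, SMB and the ergodic theorem give $\mu(\Gamma)\ge\frac12$ for large $N$.

Choose one point of $\Gamma$ in each cell of $\xi_T$ that meets $\Gamma$, and let $\mathcal F$ consist of their orbits of length $T$. Then $|\mathcal F|\ge\frac12e^{T(H-\eta)}$, and a member of $\mathcal F$ is determined by its $N$ names.

*Counting meetings.* Fix $x$ and $J$, and suppose $y$ meets $x$ in all blocks of $J$. There are at most $2^N|\xi|^{\eta T}$ possibilities for the positions and names of the bad blocks of $y$.

If $i\in J$ and block $i+1$ is good, then $f^{(i+1)m}y$ lies in $C$ and within $\rho$ of $f^{(i+1)m}x$. At most one of the compact sets is that close, so $x$ determines the name of this block.

There are at most $N-|J|+1$ other good blocks, each with at most $e^{m(H+\eta)}$ possible names. The fraction of such $y$ in $\mathcal F$ is therefore at most
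$$2\cdot2^N|\xi|^{\eta T}\,e^{m(H+\eta)(N-|J|+1)}\,e^{-T(H-\eta)}\ \le\ e^{\beta T-Hm|J|}$$
for large $N$, where $\beta=\eta(3+\ln|\xi|)$. Lemma 2 gives
$$\lambda_0\ge\int r\,d\mu-\eta+\varepsilon\Big(u-\sqrt{2\beta+2\eta}\Big).$$
The partition $\xi$ does not depend on $\eta$. We may thus take $u$ close to $v(h_\mu)$ and then $\eta$ small. □

**Theorem 1, upper bound.** The first step is the usual construction of a maximizing measure (cf. [4]). Let $\mathcal Y$ be the compact space of $K$-Lipschitz functions $S\to[-1,1]$, and let $P$ be the law of $(Y_0,Y_1,\dots)$ on $\Omega=\mathcal Y^{\mathbb N}$. On $\Omega\times S$ consider the continuous map $\Phi=\text{shift}\times f$ and the continuous function $g(\omega,x)=r(x)+\varepsilon\omega_0(x)$.

By bounded differences and Borel–Cantelli, $X_T^0/T\to\lambda_0$ almost surely. Fix an $\omega$ for which this holds and whose empirical measures under the shift converge to $P$. Let $x_T$ be the start of an orbit attaining $X_T^0$. A limit point of the empirical measures of $\Phi^t(\omega,x_T)$, $t<T$, is $\Phi$-invariant, has first marginal $P$, and gives $g$ the integral $\lambda_0$.

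Since $P$ is ergodic, almost all ergodic components of this measure also have first marginal $P$. Choose such a component $\nu$ with $\int g\,d\nu\ge\lambda_0$. Its second marginal $\mu$ is ergodic. With $u=\int\omega_0(x)\,d\nu$ we have $\lambda_0\le\int r\,d\mu+\varepsilon u$. It remains to show that $u\le v(h_\mu)$, and we may assume $h_\mu<\infty$.

Let $\xi$ be a finite partition into sets of diameter at most $\eta$. For large $T$, SMB gives at most $e^{T(h_\mu+\eta)}$ cells of $\xi_T$ with total measure at least $\frac34$. Pick a point $z$ in each. By the ergodic theorem, $\sum_{t<T}\omega_t(f^tx)\ge T(u-\eta)$ with $\nu$-probability at least $\frac34$. Using the Lipschitz property, we conclude that with $P$-probability at least $\frac12$ some chosen point satisfies
$$\sum_{t<T}Y_t(f^tz)\ge T(u-\eta-K\eta).$$
By Cramér's bound and a union bound, the probability that any of these sums reaches $Tv(h_\mu+2\eta)$ is at most $e^{-\eta T}$. Hence $u\le v(h_\mu+2\eta)+(K+1)\eta$. Now let $\eta\to0$. □

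**Theorem 2.** For fixed $T$, as $\delta\to0$, every $\delta$-chain of length $T$ is uniformly close to the orbit of its first point. Thus $EX_T^\delta\downarrow EX_T^0$. Taking the infimum over $T$ gives $\lambda_\delta\downarrow\lambda_0$.

Every bounded sequence satisfies
$$\sum_{t\ge0}\gamma^tz_t=(1-\gamma)\sum_{T\ge1}\gamma^{T-1}\sum_{t<T}z_t .\tag{4}$$
Hence $EW^\delta\le(1-\gamma)\sum_T\gamma^{T-1}EX^\delta_T$, and so $\limsup_{\gamma\to1}(1-\gamma)EW^\delta\le\lambda_\delta$.

For a lower bound, put $D_j(x)=\sum_{t\ge0}\gamma^tg_{j+t}(f^{j+t}x)$. Then
$$\sum_{j<T}g_j(f^jx)=(1-\gamma)\sum_{j<T}D_j(x)+\gamma\big(D_0(x)-D_T(x)\big).$$
The last term is bounded, and $E\max_xD_j(x)\le EW^0$. Maximizing over $x$, taking expectations, dividing by $T$ and letting $T\to\infty$ gives
$$(1-\gamma)EW^0\ge\lambda_0 .\tag{5}$$

Let $B=\max|r|+\varepsilon$, and let $e(\delta)$ be $\varepsilon K\delta$ plus the modulus of continuity of $r$ at $\delta$. Every trajectory is a $\delta$-chain, and by steerability every orbit can be followed from time $T_0$ on. Thus for all $s$,
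$$W^0-2BT_0-\frac{e(\delta)}{1-\gamma}\ \le\ V(s)\ \le\ W^\delta.\tag{6}$$
By bounded differences, $(1-\gamma)(W-EW)\to0$ in probability as $\gamma\to1$, for both $W=W^0$ and $W=W^\delta$.

Choose $\ell_0$ by Theorem 1 so that $|\lambda_0-\Psi(\varepsilon)|\le\eta/3$. Then choose $\delta_0$ so that $e(\delta_0)$ and $\lambda_{\delta_0}-\lambda_0$ are at most $\eta/3$. The claim for $V$ follows from (6). The claim for $V^*$ is the case $\varepsilon=0$. □

**Corollary.** Along a maximizing trajectory, let $\bar r=(1-\gamma)\sum\gamma^tr(s_t)$ and $\bar y=(1-\gamma)\sum\gamma^tY_t(s_t)$. Apply Theorem 2 with tolerance $\eta'$ at the three error sizes $\varepsilon$ and $\varepsilon\pm z$, where $0<z<\varepsilon$, using the same fields $Y_t$. With probability tending to one,
$$|\bar r+\varepsilon\bar y-\Psi(\varepsilon)|\le\eta',\qquad\bar r+(\varepsilon\pm z)\bar y\le\Psi(\varepsilon\pm z)+\eta'.$$
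Subtracting gives
$$\frac{\Psi(\varepsilon)-\Psi(\varepsilon-z)-2\eta'}z\le\bar y\le\frac{\Psi(\varepsilon+z)-\Psi(\varepsilon)+2\eta'}z .$$
For small $z$ and then small $\eta'$, the value $\bar y$ is close to $\Psi'(\varepsilon)$, and $\bar r$ is close to $\Psi(\varepsilon)-\varepsilon\Psi'(\varepsilon)$. If $\mu$ attains (3), the line $\varepsilon'\mapsto\int r\,d\mu+\varepsilon'v(h_\mu)$ touches $\Psi$ from below at $\varepsilon$, so $v(h_\mu)=\Psi'(\varepsilon)$. □

**Theorem 3.** In this proof $X_T^\delta$, $W^\delta$ and $\lambda_\delta$ are formed with $g_t=Y_t$. The value $V(s)$ is now the maximum of
$$\gamma^\tau+\varepsilon\sum_{t\le\tau}\gamma^tY_t(s_t)\tag{7}$$
over trajectories from $s$ that finish at a time $\tau\le\infty$.

(a) By Theorem 1 we may assume $\lambda_0-K\delta\ge\kappa+2z$ for some $z>0$. Apply the lower bound in (6) to trajectories that never finish. Since $\gamma\varepsilon=(1-\gamma)/\kappa$, all $s$ satisfy
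$$\gamma V(s)\ge\frac{(1-\gamma)W^0-2T_0(1-\gamma)-K\delta}{\kappa}.$$
By (5) and bounded differences, $(1-\gamma)W^0\ge\lambda_0-z$ except with probability $\exp(-z^2/(2\kappa\varepsilon))$. For small $\varepsilon$ it then follows that $\gamma V(s)>1$ for all $s$. In the next sweep, every other action is therefore strictly better than finishing, at every state of $G$.

(b) Since $\lambda_\delta\downarrow\lambda_0\le v(h_{\rm top})$, we may assume $\lambda_\delta<\kappa'<\kappa$ for some $\kappa'$. Let
$$R=\sup_{T\ge0}\big(X_T^\delta-\kappa'T\big).$$
This variable does not depend on $\varepsilon$. We have $X_T^\delta\le T$, and $P(X_T^\delta>\kappa'T)$ decays exponentially by bounded differences. Hence $ER<\infty$.

The sum $\sum_{t\le\tau}\gamma^t(Y_t(s_t)-\kappa')$ is a convex combination of undiscounted partial sums, so it is at most $R$. Also $\kappa\varepsilon\sum_{t=1}^\tau\gamma^t=1-\gamma^\tau$. Thus (7) is at most
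$$1+\varepsilon(R+\kappa')-(1-\kappa'/\kappa)(1-\gamma^\tau).\tag{8}$$

For small $\delta$, the set $G$ contains a closed ball of radius $\delta$. Since $f$ is onto and the domain is steerable, $G$ can be reached from every state at time $T_0$. So $V$ and $V^*$ are both at least $1-C\varepsilon$, where $C=\kappa T_0+T_0+1$. Together with $V^*\le1$ and (8), this gives
$$\sup_s|V(s)-V^*(s)|\le\varepsilon(R+\kappa'+C).$$

By (8), the finishing time of a maximizing trajectory also satisfies
$$(1-\kappa'/\kappa)(1-\gamma^\tau)\le\varepsilon(R+\kappa'+C).$$
For fixed $N$ we have $(1-\gamma^N)/\varepsilon\to\kappa N$. So there is an $N$ with $P(\tau<N)\ge\frac12$ for all small $\varepsilon$. On this event, finishing was greedy somewhere in one of the last $N$ sweeps. By stationarity, it is greedy somewhere in a given sweep with probability at least $1/(2N)$. □

**Theorem 4.** Constants in this proof do not depend on $\delta$.

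*Upper bounds.* In case (a), every trajectory stays within $C\delta$ of $A^ts$, so $0\le\lambda^-\le\lambda^+\le CK\delta$. In case (c), $\lambda^+\le1$.

For (b) we cover the trajectories by a predictive quantizer, as in control under communication constraints [21]. Fix an integer $\tau\ge1$. On each complex Jordan block with eigenvalue $\zeta$ of modulus one, choose coordinates with $(Az)_i=\zeta z_i+z_{i+1}$, and use the norm $\max_i\tau^{i-1}|z_i|$. On the stable subspace use a fixed norm in which $A$ contracts. The maximum of these norms, restricted to $\mathbb R^D$, satisfies
$$\|Az\|_\tau\le(1+1/\tau)\|z\|_\tau,\qquad C^{-1}|z|\le\|z\|_\tau\le C\tau^{k-1}|z|,$$
with $C$ independent of $\tau$.

Within $\tau$ steps the actions displace the state by at most $w=C_1\delta\tau^k$ in this norm. So $\|s_t-\hat s\|_\tau\le w$ implies $\|s_{t+j}-A^j\hat s\|_\tau\le4w$ for $j\le\tau$. A ball of radius $4w$ is covered by $9^D$ balls of radius $w$. One choice among $9^D$ centers every $\tau$ steps therefore describes the whole trajectory to accuracy $C_2\delta\tau^k$.

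Let $\mathcal N_T(\rho)$ be the covering number of the trajectories of length $T$ from $s$, in the supremum distance. We claim that
$$\ln\mathcal N_T(\rho)\le C_3T(\delta/\rho)^{1/k}\qquad\text{for all }\rho>0 .$$
For $\rho\ge C_2\delta$, take $\tau=\lfloor(\rho/C_2\delta)^{1/k}\rfloor$. For smaller $\rho$, use the fact that $n$ actions give at most $n^T$ trajectories.

By Hoeffding's lemma, the sum $\sum_{t<T}(Y_t(x_t)-Y_t(y_t))$ is sub-Gaussian with parameter $\sqrt T\min(2,K\max_t|x_t-y_t|)$. Dudley's inequality gives
$$E\max\sum_{t<T}Y_t(s_t)\le CK\sqrt T\int_0^{2/K}\sqrt{\ln\mathcal N_T(\rho)}\,d\rho\le C_4T\delta^{1/(2k)}.$$
By (4), $\lambda^+\le C_4\delta^{1/(2k)}$.

*Reduction for the lower bounds.* Suppose that for some $T$ and every starting state,
$$E\max\sum_{t=1}^TY_t(s_t)\ge uT.\tag{9}$$
Build a trajectory by maximizing over successive periods of length $T$. The state at the start of a period is independent of the errors within it. Replacing the discount within a period by its initial value changes that period's sum by at most $T^2(1-\gamma)$ times that value. Letting $\gamma\to1$ gives $\lambda^-\ge u$.

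*Lower bound in (b).* Let $\zeta$ have modulus one and a Jordan block of size $k$. Let $\Pi$ be the spectral projection onto its generalized eigenspace. The kernel of $(A-\zeta)^{k-1}\Pi$ is a proper $A$-invariant subspace. By controllability, some $b=b_a-b_{a'}$ lies outside it. Expanding $A^t\Pi b$ binomially, we obtain a complex linear functional $\phi$ with $\phi(A^tb)=\zeta^tp(t)$, where $p$ is a monic polynomial of degree $k-1$.

Define two trajectories $x,y$ from the same state. At time $j$, let $x$ play $a$ and $y$ play $a'$ if $\mathrm{Re}\,\zeta^{j}\ge0$, and the reverse otherwise. Then
$$\mathrm{Re}\big(\zeta^{-t}\phi(x_{t+1}-y_{t+1})\big)=\delta\Big(\sum_{j\le t}|\mathrm{Re}\,\zeta^j|\,(t-j)^{k-1}+O(t^{k-1})\Big).$$
The averages of $(\mathrm{Re}\,\zeta^j)^2$ tend to $\frac12$ or $1$. The terms with $j\le t/2$ therefore show that $|x_t-y_t|\ge c_1\delta t^k$ for all large $t$. Hence there is a $\tau=\Theta(\delta^{-1/k})$ such that $|x_t-y_t|>\ell$ for $t\ge\tau$.

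Let $T=2\tau$ and $\Delta=\sum_{t=1}^T(Y_t(x_t)-Y_t(y_t))$. Its terms are independent, centered and bounded by $2$, and at least $\tau$ of them have variance $\frac23$. So $E\Delta^2\ge\frac23\tau$ and $E\Delta^4\le3(E\Delta^2)^2+4E\Delta^2$. Hölder's inequality gives
$$E|\Delta|\ge\frac{(E\Delta^2)^{3/2}}{(E\Delta^4)^{1/2}}\ge c_2\sqrt\tau .$$
The larger of the two error sums has mean $\frac12E|\Delta|$. Thus (9) holds with $u$ of order $\tau^{-1/2}$, which is of order $\delta^{1/(2k)}$.

*Lower bound in (c).* Take a nonzero functional with $\phi A=\zeta\phi$ and $|\zeta|>1$. By controllability, $\phi(b)\ne0$ for some $b=b_a-b_{a'}$. Choose an integer $q$ with $|\zeta|^q\ge3$. Let $\mathcal F$ consist of the trajectories from a given state that choose between $a$ and $a'$ at times divisible by $q$, and play $a$ otherwise.

If two members first choose differently at time $j$, then for $t>j$,
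$$|\phi(x_t-y_t)|\ge\delta|\phi(b)|\,|\zeta|^{t-1-j}\Big(1-\sum_{i\ge1}3^{-i}\Big)=\tfrac12\delta|\phi(b)|\,|\zeta|^{t-1-j}.$$
They are therefore more than $\ell$ apart for $t\ge j+t_1$, where $t_1$ depends on $\delta$ but not on the starting state.

Split the times $1,\dots,T$ into blocks whose length $m$ is a multiple of $q$. Two members that meet in every block of $J$ must make the same choices before time $(|J|-1)m-t_1$. The fraction in Lemma 2 is thus at most $2^{(m+t_1)/q}e^{-Hm|J|}$, with $H=(\ln2)/q$. Take $m$ large, $\beta$ small, and then $T$ large. Lemma 2 yields (9) with $u=v(H)/2$, which does not depend on $\delta$. □

**Theorem 5.** Given the errors, $V(s)$ is the optimal value for the time-dependent rewards $r+\varepsilon Y_t$. Evaluating a policy that is optimal for $r$ gives $EV(s)\ge V^*(s)$.

For the upper bound, fix the errors and take a policy attaining $V(s)$. Its expected true return is at most $V^*(s)$. Let $\pi$ be the law of its first $T$ states, and $\pi_0$ the corresponding law for $\delta=0$. By the chain rule, the relative entropy of $\pi$ with respect to $\pi_0$ is at most $T\delta^2/(2\sigma^2)$. The variational formula for relative entropy [3] gives, for $\theta>0$,
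$$\theta\int\sum_{t<T}Y_t(s_t)\,d\pi\le\frac{T\delta^2}{2\sigma^2}+\ln\int e^{\theta\sum_{t<T}Y_t(s_t)}\,d\pi_0 .$$
The law $\pi_0$ does not depend on the errors. By Jensen's inequality, the last term therefore has expectation at most $T\Lambda(\theta)$. Optimizing over $\theta$ bounds the expected error sum by $Tv(\delta^2/(2\sigma^2))$ for every $T$. Identity (4) completes the proof. □
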